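# Client Drift Aligns: The Welfare of Distributed Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Direct Preference Optimization (DPO) has been analyzed as an approximation to centralized DPO, with client drift as an error term. We show that the comparison reverses when policies are judged by worst-case average utility. Suppose clients have arbitrary Bradley–Terry utilities in $[0,B]$. Centralized DPO and Nash learning can lose a factor $B/2$ of the optimal average utility. For tabular policies, we prove that unmodified federated DPO loses a factor $\Theta(1+B/\log(1+T))$, where $T$ is the step size times the number of local steps. This holds for any number of clients, responses and rounds. With $T^{o(1)}$ responses, the factor is $(1+o(1))\max\{1,B/\ln T\}$. The guarantees extend to partial participation, mini-batches, fixed delays and every communication graph. For log-linear policies, where centralized DPO can have zero welfare, we obtain the factor $O(1+B^2/\log^2T)$ up to a vanishing additive error, and we show that the square is needed.

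## 1 Introduction

DPO (Rafailov et al., 2023) fits a policy directly to pairwise comparisons. Jiang (2026) studies federated and decentralized versions, FedDPO and DecDPO, in which clients with different preferences train locally and average their parameters. That work measures success by stationarity of the pooled DPO loss. Under this metric centralized DPO is the ideal, and the drift caused by local steps is a cost.

The purpose of alignment, however, is to serve the clients, and the pooled minimizer can serve them badly. Pooled data record how often a response wins, but not whether the wins come from strong or weak preferences. Gölz et al. (2025) measure the resulting loss by the *distortion*, the worst-case ratio of optimal to achieved average utility. As the number of responses grows, every method that sees only pooled win rates has distortion at least $B/2$.

***Why should drift help?*** In one gradient step, a client who prefers a response by a margin of 5 pushes about as hard as one whose margin is 50. Over many steps, the first client stops and the second continues. In local time $T$, a margin $\Delta$ moves the model by about $\min\{\Delta,\ln T\}$. Drift therefore carries the intensity that pooling discards.

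This picture covers only two responses and one round. In general the responses interact nonlinearly, and local training need not come close to convergence. Each round also starts from a model shaped by the other clients. We control these effects with an inequality for one client's training run and a potential that telescopes over rounds.

**Contributions.**

- **Tight distortion of FedDPO.** FedDPO competes with the best response for utilities truncated at about $\ln T$ (Theorem 5.1). A matching lower bound (Theorem 5.2) determines its distortion up to constants for every number of responses, and up to $1+o(1)$ for $T^{o(1)}$ responses.
- **Participation and staleness.** Sampling adds explicit errors, and fixed delays add none (Theorem 5.4).
- **Log-linear policies.** We give a dimension-free guarantee for single-sample local steps, and an instance where centralized DPO has zero welfare (Theorem 5.5 and Proposition 5.6).
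- **DecDPO.** The tabular guarantees hold on every graph, with no spectral gap assumption (Theorem 6.1).

## 2 Related Work

**Alignment under heterogeneous preferences.** Pooled Bradley–Terry fitting ranks responses by Borda count (Siththaranjan et al., 2024). Its distortion is linear in $B$ (Gölz et al., 2025; Alipour & Goyal, 2026). Nash learning attains $(1/2+o(1))B$, which is optimal given win rates (Gölz et al., 2025). Our lower bound uses the majority–minority instance of Gölz et al., and inequality (5) plays the role of their linearization lemma. Ge et al. (2024) show that pooled fitting with linear features can violate Pareto optimality.

It is known that knowing which annotator gave which answer helps. Shirali et al. (2025) observe that averaging exactly learned individual rewards is consistent, which is the limit $T=\infty$ here. Aiyer & Shao (2026) design estimators of average utility from repeated comparisons, for fixed $B$. We analyze the existing training algorithm at finite $T$.

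**Distributed optimization.** Local steps move the fixed point of FedAvg (McMahan et al., 2017; Charles & Konečný, 2021). This bias has been bounded sharply (Wang, 2026), and methods such as SCAFFOLD remove it (Karimireddy et al., 2020). Vojnović (2026) identifies the aggregation rules induced by KL-regularized best responses on networks, which are different dynamics. We know of no earlier distortion bound for local gradient training.

## 3 Problem Formulation and Preliminaries

**Notation.** For $v\in\mathbb R^m$, let $\operatorname{osc}v=\max v-\min v$. We write $\mathbb E_k$ for the uniform average over $k\in[m]$, $\|v\|^2=\mathbb E_kv_k^2$, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants. The sigmoid $\sigma$ satisfies
$$\sigma'(s+t)\le e^{|t|}\sigma'(s),\qquad e^{-|s|}/4\le\sigma'(s)\le1/4.$$

**Policy parameterization.** Fix a prompt with $m\ge2$ responses. The policy is $\pi_\theta(x)\propto\pi_{\rm ref}(x)e^{\theta_x/\beta}$. Thus $\theta$ is the implicit reward of DPO, and $\theta=0$ is the reference policy.

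**Preference data model.** Client $i\in[N]$ has a weight $\lambda_i\ge0$, with $\sum_i\lambda_i=1$, and a utility vector $u_i\in[0,\infty)^m$. A client with utility $u$ compares independent uniform responses $x,y$ and prefers $x$ with probability $\sigma(u_x-u_y)$. We assume no similarity between clients.

Up to an additive constant, half of this client's population DPO loss is
$$\mathcal L_u(v)=\tfrac12\mathbb E_{x,y}K(u_x-u_y,v_x-v_y),\qquad K(\Delta,\delta)=\int_\Delta^\delta(\sigma(s)-\sigma(\Delta))\,ds.$$
Here $K$ is the KL divergence between the two Bernoulli laws. In the norm $\|\cdot\|$, the loss is convex and $1/4$-smooth. With $H_v(z)=\mathbb E_k\sigma(z-v_k)$, gradient descent is
$$v_x^{n+1}=v_x^n+\eta\,[H_u(u_x)-H_{v^n}(v_x^n)].\tag{1}$$
This is ordinary gradient descent on the policy logits with step size $m\eta/(2\beta^2)$.

**Federated model.** Let $\Phi_u(\theta)$ be the result of $E$ steps of (1) from $\theta$. We assume $0<\eta\le1/2$ and $T:=\eta E\ge1$. FedDPO is
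$$\theta^0=0,\qquad\theta^{r+1}=\sum_i\lambda_i\Phi_{u_i}(\theta^r).$$

**Performance metric (welfare).** Let $x^r$ be any maximizer of $\theta^r$, and define
$$W(x)=\sum_i\lambda_iu_i(x),\qquad\overline W_R=\frac1R\sum_{r=1}^RW(x^r),$$
$$\mathrm{OPT}(\ell)=\max_x\sum_i\lambda_i\min\{u_i(x),\ell\}.$$
We extend $W$ linearly to policies. The distortion $\mathrm{Dist}$ is the supremum of $\max_xW(x)/\overline W_R$ over populations with utilities in $[0,B]$. For these populations, $\mathrm{OPT}(\ell)\ge\min\{1,\ell/B\}\max_xW(x)$.

## 4 Auxiliary Technical Quantities

Fix $u$ and a run of (1) from $\theta$, and put $M=\operatorname{osc}\theta$. A *probe* of utility $a\ge0$ is a sequence
$$z^{n+1}=z^n+\eta\,[H_u(a)-H_{v^n}(z^n)],\qquad z^0\in[\min\theta,\max\theta].$$
Every response is a probe. Other probes follow the run without affecting it. Let $g_n(a)$ be the probe of utility $a$ in the run from $\theta=0$.

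**Lemma 4.1 (Comparison).**

1. The mean $\mathbb E_kv_k^n$ is constant, and a probe's step is increasing in $a$ and in $z^n$.
2. We have $\operatorname{osc}(\Phi_u\theta-\Phi_u\theta')\le\operatorname{osc}(\theta-\theta')$. Every probe satisfies $\min\theta\le z^n-g_n(a)\le\max\theta$.
3. For $a\ge a'$, the difference $g_n(a)-g_n(a')$ lies in $[0,a-a']$ and is nondecreasing in $n$.

**Depth.** Define $h(u)=-g_E(0)\ge0$ and $\tau(\theta)=\max\theta-\mathbb E_k\theta_k$. For probes $z,z'$ of utilities $a,a'$, and for $v=\Phi_u(\theta)$, the lemma gives
$$z^n-z'^n\le(a-a')_++M,\tag{2}$$
$$v_x-\mathbb E_kv_k\le\tau(\theta)+u_x-h(u).\tag{3}$$
It also lets us shrink the initial model. If $0<M'\le M$ and $v'=\Phi_u(M'\theta/M)$, then
$$v_x-v_y\le v'_x-v'_y+M-M'.\tag{4}$$

**The one-round inequality.** The next lemma is the core of the analysis. A client can raise $x$ only in proportion to its utility for $x$. It must raise $y$ in proportion to its truncated utility for $y$. It also erases part of the model it received.

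**Lemma 4.2.** Let $v=\Phi_u(\theta)$ and $\psi(M)=M-\gamma\min\{M,\ell\}$. For all $x,y$,
$$v_x-v_y+\gamma\min\{u_y,\ell\}\le\psi(M)+Au_x+\varepsilon(u)\tag{5}$$
holds with either of the following choices of parameters.

(a) $\ell=1+\ln T$ and $\varepsilon(u)=Ah(u)$, where $\gamma\in(0,1]$ and $A\ge1$ are absolute constants.

(b) Provided that $\Lambda:=\ln T\ge\max\{1,12\ln(m\Lambda)\}$,
$$\ell=\Lambda-6\ln(m\Lambda),\quad\gamma=1-\Lambda^{-3},\quad A=1+\frac{\ln(7m)}{\ell},\quad\varepsilon(u)=\frac4{\Lambda^3}\mathbb E_k\min\{u_k,\ell\}.$$

The condition in (b) implies $\Lambda>56$ and $\ell\ge\Lambda/2$. Both lemmas are proved in Appendix A.

## 5 FedDPO

We begin with exact gradients and full participation. Proofs are in Appendix B.

**Theorem 5.1 (FedDPO welfare).** For every population, every $m\ge2$ and every $R\ge1$:

(a) $\overline W_R\ge c\cdot\mathrm{OPT}(1+\ln T)$.

(b) If $T\ge3$, then
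$$\overline W_R\ge\Big(1-\frac{12\ln(m\ln T)}{\ln T}\Big)\mathrm{OPT}(\ln T).$$

The same bounds hold for $W(x)$ whenever $x$ maximizes a fixed point of FedDPO.

The theorem needs no upper bound on utilities, and it already applies after one round.

**Lower bounds.** The truncation level cannot be improved.

**Theorem 5.2 (Lower bound for FedDPO).** For every $m\ge2$, $R\ge1$ and $B>0$, two clients suffice to give
$$\mathrm{Dist}\ge\frac{(1-e^{-T/4})B}{\ln(1+T)}.$$

Since $\mathrm{Dist}\ge1$, the two theorems give the following.

**Corollary 5.3 (Distortion of FedDPO).** Uniformly in all parameters,
$$\mathrm{Dist}=\Theta\Big(1+\frac B{\ln(1+T)}\Big).$$
If $T\to\infty$ and $m=T^{o(1)}$, then uniformly in $B$ and $R$,
$$\mathrm{Dist}=(1+o(1))\max\{1,B/\ln T\}.$$

The pooled minimizer and Nash learning have distortion at least $B/2$. For large $B$, FedDPO improves on both by a factor of order $\log T$. Any drift correction that converges to the pooled minimizer gives up this improvement.

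**With partial participation and staleness.** Suppose that each round samples $S$ clients independently from $\lambda$ and averages their models uniformly. Each local step uses $b$ fresh comparisons. Client $i$ starts from $\theta^{\max\{r-q_i,0\}}$, where $q_i$ is an arbitrary fixed delay. We evaluate the softmax policy itself.

**Theorem 5.4.** For utilities in $[0,B]$, both lower bounds of Theorem 5.1 hold for $\frac1R\sum_{r=1}^R\mathbb E\,W(\pi_{\theta^r})$ after subtracting
$$B\sqrt{\frac{\ln m}{2S}}+m\sqrt{\frac{\eta T}{b}}+\beta\ln\frac1{\min_x\pi_{\rm ref}(x)}.$$

**Log-linear policies.** Now let the implicit reward be $\langle\theta,\phi(x)\rangle$, with $|\phi(x)-\phi(y)|\le1$. The dimension and the response set are arbitrary. Let $B\ge1$, and suppose that
$$u_i(x)=\langle w_i,\phi(x)\rangle+\mathrm{const}_i\in[0,B],\qquad|w_i|\le B.$$
Client $i$ draws both responses independently from its own distribution $\mu_i$. It takes $E\ge2$ single-comparison gradient steps on the DPO loss, with step size $\eta=E^{-3/5}$. The server starts at $0$, averages the returned models, and projects onto $\{|\theta|\le B\}$.

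Let $\Pi$ be any class of admissible policies with $\pi\le\Gamma\mu_i$ for all $\pi\in\Pi$ and all $i$. Let $\pi^r$ maximize the expected implicit reward of $\theta^r$ over $\Pi$.

**Theorem 5.5 (Log-linear FedDPO).** Let $\ell=(\ln E)/5$, and suppose that $\epsilon:=\Gamma BE^{-1/10}\le1$. For every round $r\ge1$ and every $\pi^*\in\Pi$,
$$\Big(1+\frac{2B}\ell\Big)\mathbb E\,W(\pi^r)\ge\sum_i\lambda_i\mathbb E_{y\sim\pi^*}\min\{u_i(y),\ell\}-13\epsilon.$$

Up to the additive error, the distortion is therefore $O(1+B^2/\log^2E)$.

**Proposition 5.6.** For all sufficiently large $B$, the following instances exist in dimension two, with $\Pi$ the class of all policies.

1. An instance with $\Gamma=B^2$ and optimal welfare $B/12$, where the pooled DPO minimizer selects a response of welfare zero.
2. For each $B^{20}\le E\le e^{B/30}$, an instance with $\Gamma=3$ where $\max_xW(x)\ge c(B/\ln E)^2\,\mathbb E\,W(\pi^1)$.

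On the first instance, Theorem 5.5 gives positive welfare with polynomially many local steps, for example $E=B^{40}$.

## 6 DecDPO

Let $\lambda_i=1/N$, and let $P$ be any doubly stochastic matrix supported on the communication graph. In the model of Section 3, we study DecDPO with local steps followed by mixing:
$$\theta_i^0=0,\qquad\theta_i^{r+1}=\sum_jP_{ij}\Phi_{u_j}(\theta_j^r).$$
The nodes need not agree, and node $i$ offers a maximizer $x_i^r$ of $\theta_i^r$. Client $j$ is served by its neighbor $i$ with probability $P_{ij}$. The average welfare is
$$\overline W_R^{P}=\frac1{RN}\sum_{r=1}^R\sum_{i,j}P_{ij}u_j(x_i^r).$$

**Theorem 6.1 (DecDPO welfare).** Both lower bounds of Theorem 5.1 hold for $\overline W_R^P$, for every $P$. Suppose instead that each round uses $k$ mixing steps, and let $\rho$ be the spectral norm of $P-\mathbf 1\mathbf 1^\top/N$. Then the bounds, divided by $1+N\rho^k$, hold for $\frac1{RN}\sum_{r,i}W(x_i^r)$.

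The spectral gap thus enters only when each node's model must serve the whole population.

**Summary and Limitations.** The tight results concern tabular policies with uniform comparisons and Bradley–Terry clients on a common utility scale. The constants are not optimized, and constant distortion requires $T$ exponential in $B$. We do not determine the leading constant when $m$ is unrestricted. The tabular bounds concern averages over rounds and fixed points, rather than every iterate. The quadratic lower bound is proved only for the first round.

## 7 Conclusion

Local training time determines how much preference intensity distributed DPO takes into account. In the tabular model it counts utility up to about $\ln T$, so its distortion falls from order $B$ to a constant as $T$ grows. Closeness to centralized DPO is therefore not a reliable measure of alignment quality.

## Appendix A. Derivation of Auxiliary Technical Quantities

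We use three standard facts about a convex $f$ with $(1/\eta)$-Lipschitz gradient (Beck, 2017). The gradient step is nonexpansive, so gradient norms do not increase along a run. Each step decreases $f$ by at least $\eta\|\nabla f\|^2/2$. Finally, for every $z$,
$$2T\,(f(v^E)-f(z))\le\|v^0-z\|^2-\|v^E-z\|^2.\tag{6}$$

### A.1 Proof of Lemma 4.1

Part 1 follows from $\mathbb E_xH_v(v_x)=1/2$ and $0<H_v'\le1/4$.

For part 2, let $d$ be the difference between two runs. By the mean value theorem, the difference at a response or probe becomes $d_x+\eta\mathbb E_kc_{xk}(d_k-d_x)$, with $c_{xk}\in[0,1/4]$. This is a convex combination of the previous differences.

For part 3, list the responses and the two probes in order of utility. By part 1, their positions stay in this order. A consecutive gap $\delta$ is updated to
$$\delta+\mathrm{const}-\eta\,\mathbb E_k[\sigma(\delta+s_k)-\sigma(s_k)],$$
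where $s_k\ge0$ is the sum of the other gaps between this gap and response $k$. The expression is nondecreasing in $\delta$ and in each $s_k$. Hence the map on gap vectors preserves the coordinatewise order. The utility gaps are a fixed point of this map. The initial gaps are zero, so they lie below both that fixed point and the first iterate. Induction gives the claim. ∎

### A.2 Proof of Lemma 4.2(a)

Write $h=h(u)$. Let $q$ be a median of $u$, so at least half the responses have $u_k\le q$ and at least half have $u_k\ge q$. If $t=\min\{a,\ell\}$ and $0\le s\le t/8$, then $T\ge e^t/3$ gives
$$T(\sigma(a)-\sigma(s))\ge T\,\frac t8\,\sigma'(t/4)\ge\frac{te^{3t/4}}{96}.\tag{7}$$

**Step 1: the depth controls the median.** We show that
$$\min\{q,\ell\}\le384h.\tag{8}$$
Put $h_n=-g_n(0)$ and $w_k=g_n(u_k)-g_n(0)\in[0,u_k]$. Then $\mathbb E_kw_k=h_n\le h$ and
$$h_{n+1}-h_n=\eta\,\mathbb E_k[\sigma(u_k)-\sigma(w_k)].$$
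Every term is nonnegative. By Markov's inequality, at least a quarter of the responses have both $u_k\ge q$ and $w_k\le4h$. Thus $h\ge T(\sigma(q)-\sigma(4h))/4$. If $h\le\min\{q,\ell\}/32$, then (7) gives (8). Otherwise (8) is immediate.

**Step 2: utility produces separation.** Let $Z=g_E(a)-g_E(0)$ and $t=\min\{a,\ell\}$. In the run from zero,
$$H_{v^n}(g_n(a))\le\mathbb E_k\sigma(Z-w_k)\le H_u(Z)+e^Z\,\mathbb E_k[\sigma(u_k)-\sigma(w_k)].$$
Summing the probe's steps gives $Z-h\ge T(H_u(a)-H_u(Z))-e^Zh$. Since $Z\le a$,
$$e^Z(Z+h)\ge T(H_u(a)-H_u(Z))\ge\tfrac12e^{-q}\,T(\sigma(a)-\sigma(Z)).$$
If $Z\le t/8$ and $384h\le t/8$, then $q\le t/8$ by (8), and (7) gives $Z+h\ge t/192$. So $Z+h\ge t/3072$ in all cases. Taking $a=u_y$ and using Lemma 4.1, every run satisfies
$$v_x-v_y\le M+u_x+h-\min\{u_y,\ell\}/3072.\tag{9}$$

It remains to prove
$$v_x-v_y\le M-c\min\{M,\ell\}+C(u_x+h),\tag{10}$$
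because the average of (9) and (10) gives (5). From now on put $a=u_x$. Let $\underline z^n$ be the probe of utility $0$ started at $\min\theta$. It stays below every response.

**Step 3: erasing a small model.** We prove (10) with $\min\{M,1\}$ in place of $\min\{M,\ell\}$. By (4), we may assume $M\le1$. If $\max\{a,q\}>1$, then (2) and (8) give $v_x-v_y\le2a+384h$.

Otherwise, $v_x^n$ and at least half the responses lie in $[\underline z^n,\underline z^n+2]$. With $c_0=\sigma'(2)/2$, the difference $Z_n=v_x^n-\underline z^n$ therefore satisfies
$$Z_{n+1}\le(1-\eta c_0)Z_n+\eta a/4.$$
Hence $v_x-v_y\le Z_E\le e^{-c_0}M+a/(4c_0)$, as required.

**Step 4: erasing a large model.** By Step 3, we may assume that $L=\min\{M,\ell\}/20$ exceeds a large absolute constant. By (4), it suffices to show $v_x-v_y\le2+C(a+h)$ when $\operatorname{osc}\theta=L$. If $\max\{a,q\}>L$, this follows from (2) and (8). So assume $a,q\le L$.

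We have $\mathcal L_u(\theta)\le L$ and $T\ge e^{20L-1}$. The descent property shows that the gradient $G^n$ satisfies
$$\|G^n\|\le\sqrt{4L/T}\le e^{-9L}\qquad(n\ge E/2).$$
Let $n_1=E-\lceil e^{3L}/\eta\rceil\ge E/2$, $D=v^{n_1}-u$ and $J=\{k:u_k\le q\}$. Choose $j\in J$ such that $D_j$ is a median of $D$ on $J$. For $U=\{k:D_k>D_j\}$, antisymmetry gives
$$\mathbb E_{k,i}\,\mathbf 1_{\{k\in U,\,i\notin U\}}\big[\sigma(v_k^{n_1}-v_i^{n_1})-\sigma(u_k-u_i)\big]=\mathbb E_k\mathbf 1_{\{k\in U\}}G_k^{n_1}\le e^{-9L}.$$
Every bracket in this sum is nonnegative. Fix $s\in[-1,L+1]$. For each of the at least $m/4$ indices $i\in J\setminus U$, the bracket is at least
$$\sigma(u_k-u_i+D_k-D_j)-\sigma(u_k-u_i)\ge e^{-L-1}\big|\sigma(D_j+s-v_k^{n_1})-\sigma(s-u_k)\big|.$$
The same argument with signs reversed applies to $\{k:D_k<D_j\}$. Hence $|H_{v^{n_1}}(D_j+s)-H_u(s)|\le8e^{1-8L}$. For $n_1\le n\le E$ we also have $\|v^n-v^{n_1}\|\le2e^{-6L}$, so
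$$|H_{v^n}(D_j+s)-H_u(s)|\le e^{-5L}.$$

On $[-1,L+1]$ we have $H_u'\ge e^{-L-1}/8$. Consider a probe of utility $a'\in[0,L]$ and the interval $I=[D_j+a'-1,D_j+a'+1]$. After time $n_1$, the probe moves down by at least $\eta e^{-2L}$ per step when it is at or above the top of $I$. It moves up by at least that much when it is at or below the bottom. Since the step map is increasing, the probe can neither leave $I$ nor jump over it.

By (2) applied with response $j$, the probe is within $3L$ of the center of $I$ at time $n_1$. Since $e^{3L}e^{-2L}\ge3L$, it ends in $I$. Applying this to $v_x$ and $\underline z$ gives $v_x-v_y\le a+2$. ∎

### A.3 Proof of Lemma 4.2(b)

By (4), we may assume $M\le\ell$. Put $\Delta=u_x-u_y$, $\delta=v_x-v_y$ and $\omega=(\delta-\max\{\Delta,-\ell\})_+$. Since $u_x\ge0$,
$$\delta+\min\{u_y,\ell\}\le u_x+\omega.\tag{11}$$

**Case $\Delta\le\ell$.** With $t=\max\{\Delta,-\ell\}$,
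$$K(\Delta,\delta)\ge\sigma'(t)\int_0^\omega(1-e^{-s})\,ds\ge\frac{e^{-\ell}}4\cdot\frac{\omega^2}{2+\omega}.\tag{12}$$
Form $\hat u$ by sorting $u$ and reducing every consecutive gap larger than $\Lambda$ to $\Lambda$. Its oscillation $\hat M$ satisfies
$$\hat M\le(m-1)\Lambda,\qquad\hat M\le\sum_k\min\{u_k,\Lambda\}\le2m\,\mathbb E_k\min\{u_k,\ell\}.$$
Any pairwise difference that changes keeps its sign and remains at least $\Lambda$ in size. Its divergence is then at most $\int_\Lambda^\infty e^{-s}ds=1/T$. If any difference changes, then $\hat M\ge1$. So $\mathcal L_u(\hat u)\le\hat M^2/(2T)$ in all cases.

Apply (6) to a translate of $\hat u$ within distance $(M+\hat M)/2$ of $\theta$. This gives $K(\Delta,\delta)\le m^2\mathcal L_u(v)\le m^2(M+\hat M)^2/T$. By (12),
$$\frac{\omega^2}{2+\omega}\le\chi^2,\qquad\chi:=\frac{2(M+\hat M)}{m^2\Lambda^3}\le1.$$
Therefore $\omega\le2\chi\le\Lambda^{-3}M+\varepsilon(u)=\psi(M)+\varepsilon(u)$, and (11) gives (5).

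**Case $\Delta>\ell$.** Here $u_x>\ell$, so by (11) it suffices to show that $\delta-\Delta\le\ln(7m)$. The loss is too flat to detect such an overshoot. We use an exponential change of variables, in the spirit of the Hopf–Cole transform. It rests on two inequalities:
$$e^{\sigma(t+s)-\sigma(t)}-1\le\sigma'(t)(e^s-1),\qquad e^{\sigma(t)}-1\le e^t.\tag{13}$$
Both follow from $w/(1+w)\le\ln(1+w)$. For the second, take $w=e^t$. For the first, take $w=\sigma'(t)(e^s-1)$ and note that
$$\sigma(t+s)-\sigma(t)=\frac w{1+\sigma(t)(e^s-1)}\le\frac w{1+w}.$$

Fix a linear order $\prec$ on the responses along which $u$ is nondecreasing, and let $V_n=\max_{k\prec j}e^{v_k^n-v_j^n}$. For $k\prec j$, a nonpositive difference $d=v_k^n-v_j^n$ stays nonpositive. A positive difference falls by at least $(\eta/m)\tanh(d/2)$, as the terms $k$ and $j$ of $H_{v^n}$ show. Hence $V_n\le e^\ell$ always, and $V_n\le3$ for $n\ge n_0:=\lceil3m\ell/\eta\rceil$. Note that $n_0\le4m\ell/\eta\le E/2$.

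For every pair $x\succ y$, define
$$F_{xy}^n=e^{v_x^n-v_y^n-(u_x-u_y)},\qquad\kappa_{xy}=\frac{2\eta}m\sigma'(u_x-u_y),$$
and set $F_{xx}^n=1$. At step $n$, put
$$\alpha_k=\sigma(v_k^n-v_x^n)-\sigma(u_k-u_x),\qquad\alpha'_k=\sigma(v_y^n-v_k^n)-\sigma(u_y-u_k).$$
Since $2\eta\le1$, Jensen's inequality gives
$$F_{xy}^{n+1}=F_{xy}^ne^{\eta\mathbb E_k(\alpha_k+\alpha_k')}\le F_{xy}^n\Big(1+\eta\,\mathbb E_k\big[(e^{\alpha_k}-1)+(e^{\alpha_k'}-1)\big]\Big).$$
By (13), the terms are bounded as follows.

- For $k\succeq y$: $F_{xy}^n(e^{\alpha_k}-1)\le\sigma'(u_k-u_x)(F_{ky}^n-F_{xy}^n)$.
- For $k\preceq x$: $F_{xy}^n(e^{\alpha'_k}-1)\le\sigma'(u_k-u_y)(F_{xk}^n-F_{xy}^n)$.
- Each of the at most $m$ remaining terms is at most $V_ne^{-(u_x-u_y)}\le4V_n\sigma'(u_x-u_y)$.

As vectors indexed by the pairs $x\succ y$, we obtain
$$F^{n+1}\le QF^n+(1+2mV_n)\kappa.$$
The matrix $Q$ does not depend on $n$. Its off-diagonal entries are $\eta\sigma'(u_k-u_x)/m$ between $(x,y)$ and $(k,y)$, and $\eta\sigma'(u_k-u_y)/m$ between $(x,y)$ and $(x,k)$. Its diagonal is determined by $Q\mathbf 1=\mathbf 1-\kappa$.

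Thus $Q$ is symmetric, nonnegative and substochastic, with diagonal at least $3/4$. Its eigenvalues lie in $[0,1]$. Since $\kappa=(I-Q)\mathbf 1$ and there are at most $m^2$ pairs, we have, entrywise,
$$Q^n\kappa\le\frac m{n+1},\qquad\sum_{n\ge0}Q^n\kappa\le1.$$
Also $F^0\le(2me^\ell/\eta)\kappa$. Unrolling the recursion, and treating the first $n_0$ steps separately, gives
$$F^E\le\frac{2m^2e^\ell}T+(1+6m)+n_0\cdot2me^\ell\cdot\frac{2m}E\le1+6m+\frac{18m^3\ell}{(m\Lambda)^6}\le7m.$$
This is the required bound. ∎

## Appendix B. Auxiliary Technical Lemmas and Missing Proofs of FedDPO

**Lemma B.1 (Aggregation).** Take either set of parameters from Lemma 4.2. Let $p$ be a probability vector and $\theta^+=\sum_jp_j\Phi_{u_j}(\theta_j)+\xi$. Let a policy $\pi$ satisfy $\sum_x\pi(x)\theta_x^+\ge\max\theta^+-\zeta$. Define $W_p$ and $\mathrm{OPT}_p$ using the weights $p$. Then
$$\psi(\operatorname{osc}\theta^+)+\gamma^2\mathrm{OPT}_p(\ell)\le\sum_jp_j[\psi(\operatorname{osc}\theta_j)+\varepsilon(u_j)]+AW_p(\pi)+\zeta+\operatorname{osc}\xi,\tag{14}$$
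$$\tau(\theta^+)+\sum_jp_jh(u_j)\le\sum_jp_j\tau(\theta_j)+W_p(\pi)+\zeta+\operatorname{osc}\xi.\tag{15}$$

*Proof.* Let $Y$ be the right side of (14). Averaging (5) over $j$ and $x\sim\pi$ gives, for every $y$,
$$\max\theta^+-\theta_y^++\gamma\sum_jp_j\min\{u_j(y),\ell\}\le Y.$$
Hence $\operatorname{osc}\theta^+\le Y$ and $\gamma\,\mathrm{OPT}_p(\ell)\le\min\{Y,\ell\}$. Since $\psi$ is nondecreasing,
$$\psi(\operatorname{osc}\theta^+)\le Y-\gamma\min\{Y,\ell\}\le Y-\gamma^2\mathrm{OPT}_p(\ell).$$
Averaging (3) in the same way gives (15). ∎

**Proof of Theorem 5.1.** Apply Lemma B.1 in each round with $p=\lambda$, $\xi=0$ and $\zeta=0$. Both potentials are nonnegative and start at zero. Summing over rounds gives
$$\gamma^2\mathrm{OPT}(\ell)\le A\overline W_R+\sum_i\lambda_i\varepsilon(u_i),\qquad\sum_i\lambda_ih(u_i)\le\overline W_R.$$
At a fixed point the potentials cancel, so the same inequalities hold for $W(x)$.

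The parameters of (a) give $\overline W_R\ge\gamma^2\mathrm{OPT}(\ell)/(2A)$.

Part (b) is trivial unless the condition of Lemma 4.2(b) holds. In that case $\sum_i\lambda_i\varepsilon(u_i)\le4\Lambda^{-3}\mathrm{OPT}(\ell)$ and $\mathrm{OPT}(\ell)\ge(\ell/\Lambda)\mathrm{OPT}(\Lambda)$. Therefore
$$\overline W_R\ge(1-6\Lambda^{-3})\,\frac{\ell-\ln(7m)}\Lambda\,\mathrm{OPT}(\Lambda)\ge\Big(1-\frac{8\ln(m\Lambda)}\Lambda\Big)\mathrm{OPT}(\Lambda).\qquad∎$$

**Proof of Theorem 5.2.** Take utilities $(B,0,\dots,0)$ and $(0,s,\dots,s)$, with weights $\lambda$ and $1-\lambda$ and small $s>0$. The coordinates $2,\dots,m$ remain equal. The gap $\delta=v_1-v_2$ follows
$$\delta\leftarrow\delta+\eta(\sigma(\Delta)-\sigma(\delta)),\qquad\Delta\in\{B,-s\}.$$
Let $f(\Delta)$ be its value after $E$ steps from zero. By convexity and (13), $e^\delta$ grows by at most $\eta$ per step. So $0<f(B)\le\ln(1+T)$. Linearizing at zero gives
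$$-f(-s)/s\to1-(1-\eta/4)^E\ge1-e^{-T/4}\qquad(s\to0).$$
Choose $\lambda/(1-\lambda)=(1-s)|f(-s)|/f(B)$. The gap after the first round is then negative. The round map is increasing in the gap, so the gap is negative in every round and response 1 is never selected. The distortion is at least $\lambda B/((1-\lambda)s)$. Let $s\to0$. ∎

**Proof of Theorem 5.4.** Apply Lemma B.1 with $p$ the empirical distribution of the sampled clients.

A comparison won by $x$ against $y$ gives the unbiased gradient estimate $-\frac m2\sigma(v_y-v_x)(\mathbf e_x-\mathbf e_y)$, whose squared Euclidean norm is at most $m^2/2$. Exact steps are nonexpansive, and the noise has conditional mean zero. So the stochastic and exact local outputs have expected squared Euclidean distance at most $E\eta^2m^2/(2b)$. Thus $\mathbb E\operatorname{osc}\xi\le m\sqrt{\eta T/b}$.

We may take $\zeta=\beta\ln(1/\min\pi_{\rm ref})$, because
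$$\sum_x\pi_\theta(x)\theta_x=\beta\,\mathrm{KL}(\pi_\theta\|\pi_{\rm ref})+\beta\ln\sum_x\pi_{\rm ref}(x)e^{\theta_x/\beta}.$$
Hoeffding's maximal inequality gives $\mathbb E\,W_p(\pi)\le\mathbb E\,W(\pi)+B\sqrt{\ln m/(2S)}$. Jensen's inequality gives $\mathbb E\,\mathrm{OPT}_p\ge\mathrm{OPT}$. The remaining $p$-averages are unbiased given the past.

Finally, either potential $\Psi$ satisfies
$$\sum_{r=0}^{R-1}\Psi(\theta^{\max\{r-q_i,0\}})\le\sum_{r=1}^R\Psi(\theta^r).$$
So the potentials still drop out after summing over rounds. Since $A\ge1$, the proof of Theorem 5.1 applies with $\overline W_R$ replaced by the expected welfare plus the stated error. ∎

**Proof of Theorem 5.5.** Condition on $\theta^{r-1}$, and let $v_i$ be client $i$'s output under exact gradients. Its excess loss is $\mathbb E_{\mu_i\times\mu_i}K$, which is convex, $1/4$-smooth and zero at $w_i$. Here $T=E^{2/5}$. By (6), $|v_i-w_i|\le2B$ and the excess loss of $v_i$ is at most $2B^2/T$.

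Use (11) with $\delta=\langle v_i,\phi(x)-\phi(y)\rangle$. If $\Delta>\ell$, then $\omega\le2B\le(2B/\ell)u_i(x)$. For the other pairs put $t=\omega^2/(2+\omega)$, so that $\omega\le t+\sqrt{2t}$. By (12), simultaneously for all $\pi\in\Pi$,
$$\mathbb E_{\pi\times\pi^*}[t\,\mathbf 1_{\Delta\le\ell}]\le8\Gamma^2B^2e^\ell/T=8\epsilon^2.$$
These pairs therefore contribute at most $12\epsilon$ to the expectation of $\omega$.

As in the previous proof, the stochastic output is within $\eta\sqrt E\le\epsilon$ of $v_i$ in expectation. Projection multiplies the average by a positive scalar. So, under the average of the stochastic outputs, $\pi^r$ has at least the implicit reward of $\pi^*$. Averaging (11) over $i$, $x\sim\pi^r$ and $y\sim\pi^*$ finishes the proof. ∎

**Proof of Proposition 5.6.** *Part 1.* Take four responses with features
$$0,\qquad(2/B,0),\qquad(0,1/3),\qquad(1/3,-1/3).$$
Half the clients have utility zero. The others have $w=(B/2,B/2)$ and utilities $(0,1,B/6,0)$. Response 4 is sampled with probability $B^{-2}$, and the other three with equal probability. The implicit rewards can be parameterized as $(0,t_1,t_2,Bt_1/6-t_2)$.

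As $B\to\infty$, the pairs involving response 4 contribute $O(1/B)$ to the pooled loss, uniformly for bounded $(t_1,t_2)$. The limit is the tabular loss on the first three responses. In it, response 3 beats each other response with probability $3/4$, and response 2 beats response 1 with probability $(\sigma(1)+1/2)/2>1/2$.

This limit is strictly convex and coercive. Stationarity equates $H_\theta(\theta_x)$ with the mean win rate of $x$, so its minimizer has $t_1>0$. By convexity, the minimizers for finite $B$ converge to it. Hence response 4, of welfare zero, has the largest implicit reward for large $B$.

*Part 2.* Put $\Lambda=\ln T\le B/75$. Take three uniformly sampled responses with features $0$, $(2/B,0)$ and $(1/2,-1/2)$. First consider exact gradients from $\theta=0$.

Client 1 has weight $30\Lambda/B$, parameter $w=(B/2,B/2-2\Lambda-2)$ and utilities $(0,1,\Lambda+1)$. Only pairs involving response 3 affect the second coordinate, and their margins are at least $\Lambda$. That coordinate therefore rises by at most $\eta e^{-\Lambda}$ per step and ends at most at $1$. By (6), the excess loss is at most $B^2/(2T)=o(1)$, so the first coordinate is $(1+o(1))B/2$. Response 3 thus leads both others by at least $B/5$.

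Client 2 has the remaining weight, parameter $w=(0,B)$ and utilities $(B/2,B/2,0)$. The point $z=(0,2\Lambda)$ has excess loss at most $1/T$. By (6), $|v-z|^2\le4\Lambda^2+2$, so $|v|\le5\Lambda$.

In the average, response 3 leads by at least $6\Lambda-5\Lambda=\Lambda$. By Markov's inequality, gradient noise changes the winner with probability at most $E^{-1/10}\le B^{-2}$. So $\mathbb E\,W(\pi^1)=O(\Lambda^2/B)$, while response 1 has welfare at least $B/4$. ∎

## Appendix C. Missing Proof of DecDPO

**Proof of Theorem 6.1.** Apply Lemma B.1 at node $i$ with $p_j=P_{ij}$, and average over $i$. Since $P$ is doubly stochastic, the network averages of both potentials telescope. The terms $\varepsilon(u_j)$ and $h(u_j)$ become population averages, and
$$\frac1N\sum_i\mathrm{OPT}_{P_{i\cdot}}(\ell)\ge\mathrm{OPT}(\ell).$$
The proof of Theorem 5.1 now applies to $\overline W_R^P$.

For $k$ mixing steps, apply this result to $P^k$. Its entries are at most $1/N+\rho^k$, and utilities are nonnegative. Hence
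$$\overline W_R^{P^k}\le(1+N\rho^k)\,\frac1{RN}\sum_{r,i}W(x_i^r).\qquad∎$$
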